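\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Non-convex Optimization with Corrupted Samples:\\ The Limit of Second-order Convergence in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies stochastic non-convex optimization when a fraction $\eta$ of the random functions may answer gradient and Hessian-vector queries arbitrarily. Without corruption, a point with gradient norm at most $\epsilon_1$ and curvature at least $-\epsilon_2$ can be found with high probability in time almost linear in the dimension $d$. We determine, up to logarithmic factors, how much corruption this guarantee survives. The best achievable $\epsilon_2$ is of order $\eta$, but \emph{almost linear time stops at $\sqrt\eta$}. For $\epsilon_2\gtrsim\sqrt{\eta\log d}$, the number of oracle calls is polylogarithmic in $d$. For $\epsilon_1\lesssim\epsilon_2\lesssim\sqrt\eta/\log^2d$, every randomized algorithm needs $\Omega(\sqrt d)$ calls, even with unlimited reuse of samples. No such gap exists for first-order stationarity, or when the corrupted functions are fixed in advance. The lower bound comes from an online control problem in which a hidden minority of the samples cancels the progress made through the honest majority.
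\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x)=\E_\xi[f(x;\xi)],
\end{equation}
with smooth and possibly non-convex $f(\cdot;\xi)$. A small gradient does not exclude a saddle point, so one asks for an $(\epsilon_1,\epsilon_2)$-second-order stationary point (SOSP): $\|\nabla f(x)\|\le\epsilon_1$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$. Access is through the incremental first-order oracle (IFO) $\nabla f(x;\xi)$ and the incremental second-order oracle (ISO) $\nabla^2f(x;\xi)v$.

Liu and Yang~\cite{LY} showed that a noisy negative curvature direction, computed from a mini-batch, leads to such a point with high probability in time almost linear in $d$. The dependence on the tolerances has since been studied in depth~\cite{Natasha,SPIDER,ACDFSS,Chen}. Almost linear time rests on one mechanism. A random vector has overlap about $d^{-1/2}$ with the escape direction, and repeated oracle calls amplify this overlap. So small a signal is easily disturbed, which raises the question of how unreliable the samples may be.

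We study this question when a fraction $\eta$ of the samples is controlled by an adversary, as in Byzantine distributed learning. Three earlier works are closest. Yin et al.~\cite{Yin} allow an adversarial error $\nu$ in the aggregated gradient, and their curvature guarantee deteriorates with $d$. Allen-Zhu et al.~\cite{Safe} treat identically distributed honest workers, with an iteration count proportional to $d$. Li et al.~\cite{Li} obtain dimension-free tolerances against outlier functions fixed in advance, using full Hessians of about $d^2$ samples. These works leave open whether robustness and almost linear time are compatible. Table~\ref{tab} summarizes the situation.

\begin{table}[t]
\centering\small
\caption{Tolerances reachable with a fraction $\eta$ of corrupted samples. The last column shows only the dependence on $d$. Problem constants are suppressed. The assumptions of~\cite{Yin,Li} differ from ours; in particular, \cite{Li} assumes bounded covariances.}\label{tab}
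\begin{tabular}{l|lll}
\toprule
algorithm & adversary & $(\epsilon_1,\epsilon_2)$ & oracle cost\\
\midrule
SNCG~\cite{LY}, SPIDER~\cite{SPIDER} & none & arbitrary & $\widetilde O(1)$\\
ByzantinePGD~\cite{Yin} & adaptive & $(\nu,\ \widetilde O(\nu^{2/5}d^{1/5}))$ & $\widetilde O(1)$ aggregations\\
Li et al.~\cite{Li} & static & $(\sqrt\eta,\sqrt\eta)$ & $\widetilde O(d^2)$ Hessians\\
\midrule
RNCG-1 (Theorem~\ref{thm:up}) & adaptive & $(\eta,\sqrt{\eta\log d})$ & $\widetilde O(1)$\\
RNCG-2 (Theorem~\ref{thm:up}) & adaptive & $(\eta,\eta)$ & $\widetilde O(d)$\\
RNCG-2 (Theorem~\ref{thm:up}) & static & $(\eta,\eta)$ & $\widetilde O(1)$\\
\midrule
any (Theorem~\ref{thm:low}a) & adaptive & $\epsilon_1\lesssim\epsilon_2\lesssim\sqrt\eta/\log^2d$ & $\Omega(\sqrt d)$\\
any (Theorem~\ref{thm:low}b) & static & $\epsilon_2\lesssim\eta$ & impossible\\
\bottomrule
\end{tabular}
\end{table}

We show that they are compatible down to $\epsilon_2\approx\sqrt\eta$ and no further, although the problem remains solvable down to $\epsilon_2\approx\eta$. The algorithms combine known tools. In particular, RNCG-1 simply repeats the mini-batch computation of~\cite{LY} until a batch happens to be clean. The main result is the lower bound: up to logarithmic factors, no filter, aggregation rule or consistency test lets an almost linear time method tolerate more corruption than this.

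Dimension factors also arise in models where \emph{every} answer may be perturbed~\cite{HP,JLGJ}. There the adversary can erase the weak signal from each answer. That argument is unavailable here. Most of our samples answer exactly, and the algorithm may examine any sample or group of samples separately.

\section{Preliminaries and Building Blocks}
Matrix norms are spectral unless marked $F$. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithmic factors.

\begin{ass}\label{ass}
(i) Each $f(\cdot;\xi)$ is twice differentiable with $L_1$-Lipschitz gradient, and its gradient and Hessian are unbiased for those of $f$. (ii) $\nabla^2f$ is $L_2$-Lipschitz. (iii) $f(x_0)-\inf f\le\Delta$. (iv) $\|\nabla f(x;\xi)-\nabla f(x)\|\le G$ for all $x,\xi$.
\end{ass}
\noindent{\bf Remark:} These are the assumptions of~\cite{LY}, with bounded gradient noise in place of sub-exponential noise.

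\medskip\noindent{\bf The corrupted oracle.}
The algorithm may draw a sample at any time and may call the IFO or ISO on any drawn sample any number of times. A draw consists of an independent $\xi$ and an independent flag, raised with a fixed probability at most $\eta$. The algorithm sees neither. Calls on unflagged samples are exact. Calls on flagged samples are answered by a computationally unbounded \emph{adaptive} adversary, who knows the problem and the whole past, but not future draws or coins. The adversary is \emph{static} if it chooses a twice differentiable function when a flagged sample is drawn and then answers with its derivatives.

The standard example has $M$ workers, at most $\eta M$ of them corrupted, and $f$ is the average of the honest workers' functions. A draw is then a uniformly random worker.

In the rest of this section and in Section~\ref{sec:alg} we assume
\begin{equation}\label{eq:eta}
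\epsilon_1\le G,\qquad \epsilon_2\le L_1,\qquad \eta\le10^{-3}\min\{\epsilon_1/G,\ \epsilon_2/L_1\}.
\end{equation}

\noindent{\bf Noisy gradients.}
We use the recursive estimator of~\cite{SPIDER} with clipping, as in~\cite{KHJ,Mal}. Let $m_0=\lceil CG^2\epsilon_1^{-2}\log(2/\delta')\rceil$.
\begin{itemize}
\item \emph{Reset.} Query $\lceil C\log(2/\delta')\rceil$ fresh samples, and choose an answer $o$ within $2G$ of more than half of the answers (any answer if none exists). Let $g_j$ be the average of $m_0$ further answers, each projected onto the ball of radius $4G$ about $o$.
\item \emph{Update.} After a step of length $\ell$, query $\lceil m_0L_1\ell/G\rceil$ fresh samples at both endpoints. Project each difference onto the ball of radius $L_1\ell$ about $0$, and add their average to $g_{j-1}$.
\end{itemize}
We reset at $x_0$ and whenever the path length since the last reset exceeds $G/L_1$. Otherwise we update.

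\begin{lemma}\label{lem:grad}
Along an adaptively chosen path with at most $J$ steps, $\|g_j-\nabla f(x_j)\|\le\epsilon_1/4$ for all $j$ with probability at least $1-(J+1)\delta'$. If the path has length $\mathcal P$, the number of IFO calls is $O(J+m_0(1+L_1\mathcal P/G))$.
\end{lemma}

\noindent{\bf RNC: robust negative curvature.}
We need the approximate PCA result of~\cite{Garber,Agarwal}, in the form of~\cite[Lemma 3]{LY}. Let $H$ be the average of $m$ symmetric matrices of norm at most $L$. With probability $0.9$, one can find a unit $v$ with $v^\top Hv\le\lambda_{\min}(H)+\varepsilon$ using $\widetilde O(m+m^{3/4}\sqrt{L/\varepsilon})$ products with the individual matrices.

A \emph{trial} at $x$ draws $m=\lceil CL_1^2\epsilon_2^{-2}\log(2d)\rceil$ samples and runs this routine, cut off at its budget, with $\varepsilon=\epsilon_2/12$. There are two variants.
\begin{itemize}
\item \emph{RNC-1} uses the answers as they come and relies on some batch being clean, as in~\cite{RANSAC}. Set $p_0=(1-\eta)^m/2$.
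\item \emph{RNC-2} first reads each sample's matrix with $d$ ISO calls, symmetrizes it, and works with the stored copy. This step is skipped for a static adversary. It then estimates each matrix's norm by the power method, and replaces the matrix by $0$ if the estimate exceeds $L_1$. Set $p_0=1/2$.
\end{itemize}
The candidate $v$ is \emph{tested} on fresh samples by averaging the reported values of $v^\top\nabla^2f(x;\xi)v$, clipped to $[-L_1,L_1]$. RNC makes $\lceil p_0^{-1}\log(2/\delta')\rceil$ trials. It returns a candidate with test value at most $-5\epsilon_2/8$ if there is one, and $\bot$ otherwise.

\begin{lemma}\label{lem:rnc}
With probability at least $1-\delta'$, RNC either returns a unit $v$ with $v^\top\nabla^2f(x)v\le-\epsilon_2/2$, or returns $\bot$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_2$. It uses $\widetilde O(DL_1^2/\epsilon_2^2)$ ISO calls, where
\[
D=\begin{cases}(2d)^{C\eta L_1^2/\epsilon_2^2}&\text{for RNC-1,}\\ d&\text{for RNC-2,}\\ 1&\text{for RNC-2 with a static adversary.}\end{cases}
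\]
\end{lemma}

\section{The Proposed Algorithms: RNCG}\label{sec:alg}
Algorithm~\ref{alg} has the structure of SNCG-2 in~\cite{LY}. We call it RNCG-1 or RNCG-2 according to the variant of RNC. A corrupted gradient may be too inaccurate to orient a curvature step, so the sign is random, as in~\cite{Natasha,Li}. Define
\[
\Delta'=\Delta+\frac{12\epsilon_1^2}{\epsilon_2}\log\frac2\delta,\qquad J_1=\frac{8L_1\Delta'}{\epsilon_1^2},\qquad J_2=\frac{24L_2^2\Delta'}{\epsilon_2^3},\qquad J=\lfloor J_1+J_2\rfloor .
\]

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{RNCG: $(x_0,\epsilon_1,\epsilon_2,\delta)$}\label{alg}
Set $\delta'=\delta/(4J+4)$\;
\For{$j=0,1,\ldots,J$}{
Compute $g_j$ as in Lemma~\ref{lem:grad}\;
\eIf{$\|g_j\|>3\epsilon_1/4$}{
$x_{j+1}=x_j-\frac{\epsilon_1}{2L_1}\,g_j/\|g_j\|$\;
}{
$v_j=\mathrm{RNC}(x_j)$\;
\lIf{$v_j=\bot$}{\Return $x_j$}
$x_{j+1}=x_j+s_j\frac{\epsilon_2}{L_2}v_j$, with $s_j$ uniform in $\{-1,1\}$\;
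}}
\end{algorithm}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass} and~\eqref{eq:eta}, with probability at least $1-\delta$, RNCG returns an $(\epsilon_1,\epsilon_2)$-SOSP after
\[
\widetilde O\Big(J+\frac{G^2}{\epsilon_1^2}+\frac{GL_1\Delta'}{\epsilon_1^2}\Big(\frac1{\epsilon_1}+\frac{L_2}{\epsilon_2^2}\Big)\Big)\ \text{IFO calls}\quad\text{and}\quad \widetilde O\Big((1+J_2)\frac{DL_1^2}{\epsilon_2^2}\Big)\ \text{ISO calls}.
\]
\end{theorem}
\noindent{\bf Remark:} If $\epsilon_2\ge L_1\sqrt{\eta\log(2d)}$, then RNCG-1 has $D=O(1)$. At $\epsilon_2=\sqrt{\epsilon_1}$ it then uses $\widetilde O(\epsilon_1^{-3})$ calls, the same rate as~\cite{SPIDER,ACDFSS} obtain without corruption.

\section{The Lower Bound}
We now show that a polynomial factor in $d$ is unavoidable below $\sqrt\eta$. The core is an eigenvector problem. Let $u$ be uniform on the unit sphere of $\R^d$, and let
\begin{equation}\label{eq:spike}
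A_i=W_i-\theta uu^\top,\qquad i=1,\ldots,M.
\end{equation}
Here the $W_i$ are independent GOE matrices: symmetric and Gaussian, with variance $1/d$ off the diagonal and $2/d$ on it. Worker $i$ is corrupted if $b_i=1$, where the $b_i$ are independent Bernoulli variables with mean $p\in(0,1)$. The adversary knows $u$, $b$ and the $W_i$. The algorithm may request $A_ix$ for any $i$ and $x$.

\begin{prop}\label{prop}
There is a universal $c_1>0$ with the following property. If $N\le c_1\sqrt d$ and $\theta^2\le c_1p/\log^4(4N)$, there is an adaptive adversary such that, for every randomized algorithm making $N$ requests:
\begin{enumerate}
\item[(a)] with probability at least $0.95$, every requested vector $x$ satisfies $|\ip ux|\le\|x\|/10$;
\item[(b)] the algorithm's view is within total variation distance $0.05$ of its view when $\theta=0$ and every worker is honest.
\end{enumerate}
\end{prop}

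Averaging $m$ honest answers multiplies the overlap with $u$ by about $\theta\sqrt m$. The corrupted workers could cancel this by reporting an opposite spike of size about $\theta/p$. But such a fixed lie is exposed by the screening in RNC-2, and power iteration on a lying worker would even reveal $u$. The lies must therefore depend on the history.

The proof reduces the overlaps with $u$ to a linear system driven by Gaussian noise. The algorithm chooses the dynamics without learning $b$. The adversary can act only when a corrupted worker is queried, and must keep the system stable. The next two lemmas solve this control problem.

Let $n=2N$. Let $\cH$ be the finite-dimensional space of functions $k:\{0,1\}^M\to\R^n$, with inner product $\E_b\ip{k(b)}{k'(b)}$. Vectors in $\R^n$ are identified with constant functions, and $k\otimes k$ is the operator $h\mapsto\ip khk$. The first lemma says that families which are bounded separately for each worker can be made jointly bounded, essentially by changing each one only where its worker is corrupted.

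\begin{lemma}\label{lem:off}
Let $T\le N$, $a_1,\ldots,a_T\in\cH$ and $i_1,\ldots,i_T\in[M]$. Suppose that $\sum_{t:i_t=i}a_t\otimes a_t\preceq I$ for every $i$. Then there are $k_1^*,\ldots,k_T^*\in\cH$ with
\[
\Pr_b\big[b_{i_t}=0,\ k_t^*(b)\ne a_t(b)\big]\le\frac1{100N}\ \text{ for all }t,\qquad \Big\|\sum_tk_t^*\otimes k_t^*\Big\|\le\frac{C\log(4N)}p .
\]
\end{lemma}

The second lemma makes this choice online and closes the feedback loop. A \emph{design} is a sequence $(i_t,\mathbf c_t)_{t\le N}$ in which $\mathbf c_t\in\R^n$ is a unit vector supported on the first $2t-1$ coordinates, and $\mathbf c_s\perp\mathbf c_t$ whenever $s\ne t$ and $i_s=i_t$.

\begin{lemma}\label{lem:on}
Let $\theta^2\le c_1p/\log^4(4N)$. There is a rule that chooses $k_t\in\cH$ from $(i_s,\mathbf c_s)_{s\le t}$ such that, for every design and every $t$, $k_t$ is supported on the first $2t-1$ coordinates and
\begin{equation}\label{eq:feas}
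\|k_t\|\le1,\qquad \Pr_b\big[b_{i_t}=0,\ k_t(b)\ne-\theta a_t(b)\big]\le\frac1{100N},
\end{equation}
where $a_t=\mathbf c_t+\sum_{s<t}(\mathbf c_t)_{2s}\,k_s$.
\end{lemma}

Embedding~\eqref{eq:spike} at a saddle point gives the main result.

\begin{theorem}\label{thm:low}
There are universal constants $c>0$ and $d_0$ such that the following holds. Let $\eta\le1/2$, put $r=c\min\{G/L_1,\sqrt{\Delta/\epsilon_2}\}$, and suppose $\epsilon_2\le rL_2$.
\begin{enumerate}
\item[(a)] Let $d\ge\max\{d_0,L_1/\epsilon_2\}$, $\epsilon_1\le r\epsilon_2$ and
\[
\epsilon_2\le\frac{cL_1\sqrt\eta}{\log^2d}.
\]
For every randomized algorithm making at most $c\sqrt d$ IFO and ISO calls, there are an instance satisfying Assumption~\ref{ass} and an adaptive adversary for which it returns an $(\epsilon_1,\epsilon_2)$-SOSP with probability at most $1/10$. The instance has $M=O(L_1^2/\epsilon_2^2)$ workers, and the bound holds even if the algorithm may address workers by name.
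\item[(b)] If $\epsilon_2\le L_1\eta/6$, then for every $d$ and $\epsilon_1$, no algorithm succeeds with probability above $2/3$ on all instances. This holds for any number of calls, even with a static adversary.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} In the parametrization $\epsilon_2=\epsilon_1^\alpha$ of~\cite{LY}, the two theorems give three regimes. Fix $L_1,L_2,G,\Delta$ and $K\ge1$. Set $\epsilon_1=10^3G\eta$ and $d=\lceil\eta^{-K}\rceil$, and let $\eta\to0$.
\begin{itemize}
\item For $0<\alpha<1/2$, $\widetilde O(\epsilon_1^{-3})$ calls suffice, whatever $K$ is.
\item For $1/2<\alpha<1$, $\widetilde O(d\epsilon_1^{-5})$ calls suffice and $\Omega(\sqrt d)$ are necessary. Since $K$ is arbitrary, no bound of the form $\mathrm{poly}(1/\epsilon_1,\log d)$ is possible.
\item For $\alpha>1$, the problem cannot be solved.
\end{itemize}
Against a static adversary, Theorem~\ref{thm:up} removes the polynomial dependence on $d$ in the middle regime.

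\section{Conclusion}
With a fraction $\eta$ of adaptively corrupted samples, second-order convergence is possible down to $\epsilon_2\asymp L_1\eta$. In almost linear time it is possible only down to $L_1\sqrt\eta$, up to logarithmic factors. We have not closed the logarithmic gap at this threshold, or the gap between $\sqrt d$ and $d$ below it. It is also open whether the lower bound holds for $\epsilon_1\gg G\epsilon_2/L_1$, or with a computationally efficient adversary.

\appendix
\section{Proof of Lemma~\ref{lem:grad}}
We use the following inequality~\cite[Theorem 3.4]{Pinelis}. Suppose a martingale in Euclidean space starts at $0$, has increments bounded by $a$, and has conditional second moments summing to at most $V$. Then its norm ever exceeds $\tau$ with probability at most $2\exp(-\tau^2/(2V+2a\tau/3))$.

\begin{proof}
Consider the period from one reset to the next. With probability $1-\delta'/2$, most samples used to choose $o$ are unflagged. Then a suitable $o$ exists and lies within $2G$ of an exact answer. So $\|o-\nabla f\|\le3G$, and no projection in the period changes an exact answer.

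Give each sample in the reset average the weight $8G/m_0$. Give each sample in an update of size $m'$ the weight $2L_1\ell/m'$. The weights are predictable, are at most $8G/m_0$, and sum to at most $10G$. Their squares therefore sum to at most $80G^2/m_0$.

If all answers were exact, the error would be a martingale with increments bounded by the weights. The actual error differs from this by at most the total weight of the flagged samples. That weight is at most $10G\eta$ plus a scalar martingale with the same increment bounds. Apply the inequality to both martingales with $\tau=\epsilon_1/16$. Except with probability $\delta'/2$, the error stays below $\epsilon_1/8+10G\eta\le\epsilon_1/4$.

There are at most $J+1$ periods, which gives the probability bound. There are at most $1+L_1\mathcal P/G$ resets, and summing the batch sizes gives the cost.
\end{proof}

\section{Proof of Lemma~\ref{lem:rnc}}
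\begin{proof}
Call a candidate \emph{good} if $v^\top\nabla^2f(x)v\le\lambda_{\min}(\nabla^2f(x))+\epsilon_2/4$. This holds whenever the PCA routine succeeds on an average within $\epsilon_2/12$ of $\nabla^2f(x)$. By the matrix Hoeffding inequality~\cite{Tropp}, the average of the true Hessians of a batch is within $\epsilon_2/24$ of $\nabla^2f(x)$ with probability $0.9$.

In RNC-1, the batch is unflagged with probability at least $(1-\eta)^m$. Given this, the candidate is good with probability at least $0.8$.

In RNC-2, each sample is represented by a symmetric matrix $H_i$ fixed before the screening. For a random unit $w$ and $q=O(\log(2dm))$, the estimate $\|H_i^qw\|^{1/q}$ lies in $[\|H_i\|/2,\|H_i\|]$ for all $i$ with probability $0.9$. Then unflagged matrices are kept, and all kept matrices have norm at most $2L_1$. By Markov's inequality, the flagged fraction is at most $10\eta$ with probability $0.9$. Corruption then changes the average by at most $30L_1\eta\le\epsilon_2/24$. So the candidate is good with probability at least $0.6$.

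Each trial is thus good with conditional probability at least $p_0$, and some trial is good with probability $1-\delta'/2$. Each term in a test has conditional bias at most $2L_1\eta$. If there are $Q$ trials, Azuma's inequality shows that $O(L_1^2\epsilon_2^{-2}\log(4Q/\delta'))$ samples per test make all tests accurate to $\epsilon_2/8$ with probability $1-\delta'/2$. An accepted candidate then has curvature at most $-\epsilon_2/2$. If $\lambda_{\min}(\nabla^2f(x))<-\epsilon_2$, a good candidate is accepted.

The cost follows from $m+m^{3/4}\sqrt{L_1/\epsilon_2}=\widetilde O(L_1^2/\epsilon_2^2)$ and $(1-\eta)^{-m}\le e^{2\eta m}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}
\begin{proof}
With probability $1-\delta/2$, the conclusions of Lemmas~\ref{lem:grad} and~\ref{lem:rnc} hold at every iteration. A returned point is then an $(\epsilon_1,\epsilon_2)$-SOSP.

In a gradient step, $\ip{\nabla f(x_j)}{g_j/\|g_j\|}\ge\epsilon_1/2$, so $f$ decreases by at least $\epsilon_1^2/(8L_1)$. In a curvature step,
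\[
f(x_{j+1})-f(x_j)\le X_j-\frac{\epsilon_2^3}{4L_2^2}+\frac{\epsilon_2^3}{6L_2^2},\qquad X_j=s_j\frac{\epsilon_2}{L_2}\ip{\nabla f(x_j)}{v_j}.
\]
Redefine $X_j=0$ if $\|\nabla f(x_j)\|>\epsilon_1$; this changes nothing on the event above. The $X_j$ are then martingale differences bounded by $\epsilon_1\epsilon_2/L_2$. Apply Ville's inequality to their exponential supermartingale with parameter $\epsilon_2/(12\epsilon_1^2)$. With probability $1-\delta/2$, for every $j_2$ the first $j_2$ of them sum to at most
\[
j_2\frac{\epsilon_2^3}{24L_2^2}+\frac{12\epsilon_1^2}{\epsilon_2}\log\frac2\delta .
\]
After $j_1$ gradient steps and $j_2$ curvature steps, we therefore have
\[
j_1\frac{\epsilon_1^2}{8L_1}+j_2\frac{\epsilon_2^3}{24L_2^2}\le\Delta' .
\]
Hence $j_1\le J_1$ and $j_2\le J_2$, so the algorithm returns by iteration $J$. Its path has length at most $4\Delta'/\epsilon_1+24L_2\Delta'/\epsilon_2^2$, and it calls RNC at most $1+J_2$ times. The two lemmas give the costs.
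\end{proof}

\section{Proof of Lemma~\ref{lem:off}}
We use~\cite[Lemma 3.4]{Tropp}: independent symmetric random matrices satisfy
\[
\E\tr\exp\Big(\sum_iY_i\Big)\le\tr\exp\Big(\sum_i\log\E e^{Y_i}\Big).
\]
The idea is that a low-dimensional object cannot certify the honesty of many workers. It is related to Nayak's bound for random access codes~\cite{Nayak}.

\begin{proof}
\emph{Truncation.} Each $a_t$ has norm at most $1$, so $\sum_t\|a_t(b)\|^2>100N^2$ has probability at most $1/(100N)$. Set all $a_t$ to zero on that event. This applies an orthogonal projection of $\cH$ and so preserves the hypothesis. We may now assume
\begin{equation}\label{eq:flat}
\sum_t\|a_t(b)\|^2\le100N^2\quad\text{for all }b.
\end{equation}
Let $\cH_i$ be the space of functions that vanish when $b_i=0$. It suffices to find suitable $k_t^*\in a_t+\cH_{i_t}$.

\emph{Duality.} The expression $\sum_t\ip{k_t}{\varrho k_t}$ is convex in $(k_t)$ and linear in $\varrho$. The minimax theorem gives
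\[
\min_{k_t\in a_t+\cH_{i_t}}\Big\|\sum_tk_t\otimes k_t\Big\|=\max_{\varrho\succeq0,\ \tr\varrho=1}\ \sum_t\ \min_{k\in a_t+\cH_{i_t}}\|\varrho^{1/2}k\|^2 .
\]
Fix $\varrho$. The $t$-th minimum equals $\|h_t\|^2$, where $h_t$ is the projection of $\varrho^{1/2}a_t$ onto $(\varrho^{1/2}\cH_{i_t})^\perp$. Let $\Pi_i$ project onto $\operatorname{span}\{h_t:i_t=i\}$. Then $h_t=\Pi_{i_t}\varrho^{1/2}a_t$.

Write $\varrho^{1/2}k=\E_b[F(b)k(b)]$ with linear maps $F(b):\R^n\to\cH$. Then $\E\|F(b)\|_F^2=\tr\varrho=1$. If $b_i=1$, the range of $F(b)$ lies in $\varrho^{1/2}\cH_i$. Consequently,
\begin{equation}\label{eq:vanish}
b_i\,\Pi_iF(b)=0\quad\text{for all }i\text{ and }b.
\end{equation}

\emph{Concentration.} The $\Pi_i$ are deterministic and act on a common subspace of dimension at most $N$. Also,
\[
\log\E e^{(p/2-b_i)\Pi_i}=\big[p/2+\log\big(1-p(1-e^{-1})\big)\big]\Pi_i\preceq0 .
\]
Let $\lambda=\log(100N^3)$ and $\mathcal G=\{b:\sum_i(p/2-b_i)\Pi_i\preceq\lambda I\}$. The trace inequality on that subspace gives $\Pr(\mathcal G^c)\le Ne^{-\lambda}=1/(100N^2)$. For $b\in\mathcal G$, \eqref{eq:vanish} yields
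\begin{equation}\label{eq:few}
\frac p2\sum_i\|\Pi_iF(b)\|_F^2=\tr\Big(F(b)^*\sum_i\big(\tfrac p2-b_i\big)\Pi_i\,F(b)\Big)\le\lambda\|F(b)\|_F^2 .
\end{equation}

Split $h_t=h_t'+h_t''$ according to $a_t=1_{\mathcal G}a_t+1_{\mathcal G^c}a_t$. The operator $k\mapsto\E[1_{\mathcal G}\Pi_iFk]$ has squared Frobenius norm $\E[1_{\mathcal G}\|\Pi_iF\|_F^2]$. The hypothesis for each $i$, followed by~\eqref{eq:few}, gives
\[
\sum_t\|h_t'\|^2\le\sum_i\E\big[1_{\mathcal G}\|\Pi_iF\|_F^2\big]\le\frac{2\lambda}p .
\]
By~\eqref{eq:flat}, $\sum_t\|h_t''\|^2\le\sum_t\|1_{\mathcal G^c}a_t\|^2\le1$. Thus $\sum_t\|h_t\|^2\le4\lambda/p+2$ for every $\varrho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:on}}
The rule is a matrix version of greedy load balancing with an exponential potential~\cite{Aspnes}. The scalar analysis does not carry over, because the exponential is not operator monotone. We replace monotonicity by the dyadic argument of the Rademacher--Menshov inequality.

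\begin{proof}
Let $\Sigma_t=\sum_{s\le t}k_s\otimes k_s$ and $\Lambda=\log(4N)$. Choose $k_t$ to minimize $\ip k{e^{\Sigma_{t-1}}k}$ over all $k\in\cH$ satisfying~\eqref{eq:feas}, breaking ties measurably. The feasible set is compact.

Any minimizer has the required support. Indeed, $a_t$ and the earlier $k_s$ vanish beyond coordinate $2t-1$. Setting those coordinates of $k$ to zero therefore preserves feasibility, and strictly lowers the objective unless they were already zero.

We prove by induction on $T$ that the feasible set at time $T$ is nonempty and that $\|\Sigma_T\|\le\Lambda$.

\emph{A comparison sequence.} By induction, the map $Z:\R^n\to\cH$ given by $Z\mathbf c=\mathbf c+\sum_{s<T}(\mathbf c)_{2s}k_s$ has norm at most $1+\sqrt\Lambda\le2\sqrt\Lambda$. For $t\le T$ we have $a_t=Z\mathbf c_t$. The $\mathbf c_t$ belonging to one worker are orthonormal, so
\[
\sum_{t\le T:\ i_t=i}a_t\otimes a_t\preceq ZZ^*\preceq4\Lambda I .
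\]
Apply Lemma~\ref{lem:off} to $a_t/(2\sqrt\Lambda)$ and multiply the result by $-2\theta\sqrt\Lambda$. This gives $k_1^*,\ldots,k_T^*$ satisfying the probability constraints in~\eqref{eq:feas}, with
\[
\Big\|\sum_tk_t^*\otimes k_t^*\Big\|\le\beta:=\frac{C\theta^2\Lambda^2}p .
\]
Let $q=\lceil\log_2N\rceil$. For small $c_1$ we have $4(q+1)^2\beta\le1$. In particular, each $k_t^*$ is feasible at time $t$, so $k_T$ exists.

\emph{The potential.} Restrict all operators to the span of the $k_t$ and $k_t^*$, $t\le T$. This span is invariant and has dimension at most $2N$. Put $X_t=e^{\Sigma_t/2}$ and $\Phi_t=\tr e^{\Sigma_t}$, so that $\Phi_0\le2N$. Since $\|k_t\|\le1$, we have $e^{k_t\otimes k_t}\preceq I+2k_t\otimes k_t$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ and the greedy choice give
\begin{equation}\label{eq:pot}
\Phi_T-\Phi_0\le2\sum_{t\le T}\|X_{t-1}k_t\|^2\le2\sum_{t\le T}\|X_{t-1}k_t^*\|^2 .
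\end{equation}

\emph{Chaining.} Let $s\le t$, and let $h$ be a unit eigenvector of $\Sigma_s$. Jensen's inequality and $\Sigma_t\succeq\Sigma_s$ give
\[
\ip h{X_th}\ge e^{\ip h{\Sigma_th}/2}\ge\ip h{X_sh}.
\]
Multiplying by $\ip h{X_sh}$ and summing over an eigenbasis yields $\tr(X_sX_t)\ge\Phi_s$. Hence
\begin{equation}\label{eq:inc}
\|X_t-X_s\|_F^2\le\Phi_t-\Phi_s .
\end{equation}
With $\pi_j(t)=2^j\lfloor(t-1)/2^j\rfloor$, write
\[
X_{t-1}=X_0+\sum_{j=0}^{q-1}\big(X_{\pi_j(t)}-X_{\pi_{j+1}(t)}\big).
\]
Every operator $B$ satisfies $\sum_t\|Bk_t^*\|^2\le\beta\|B\|_F^2$. For fixed $j$, the distinct nontrivial intervals $[\pi_{j+1}(t),\pi_j(t)]$ do not overlap. Grouping the $t$ by interval and using~\eqref{eq:inc}, we get
\[
\sum_{t\le T}\big\|(X_{\pi_j(t)}-X_{\pi_{j+1}(t)})k_t^*\big\|^2\le\beta\Phi_T .
\]
The same bound holds for the term $X_0$. By the triangle inequality,
\[
\sum_{t\le T}\|X_{t-1}k_t^*\|^2\le(q+1)^2\beta\,\Phi_T\le\Phi_T/4 .
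\]
Now~\eqref{eq:pot} gives $\Phi_T\le2\Phi_0\le4N$, and so $\|\Sigma_T\|\le\Lambda$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}
\begin{proof}
The adversary below uses only the requests it sees and not the algorithm's coins. We may therefore fix those coins.

\emph{Step 1: a Gaussian channel.} Suppose request $t$ goes to worker $i=i_t$. Orthonormalize it against the vectors $v_s$ with $s<t$ and $i_s=i$ to obtain $v_t$. Here and below, if orthonormalization gives zero, a fixed rule supplies a new orthogonal unit vector. Let $P_t$ project onto the orthogonal complement of those earlier $v_s$.

By linearity and symmetry of $A_i$, the honest answer is a fixed function of the requests and of the vectors $P_sA_iv_s$ with $s\le t$ and $i_s=i$. Corrupted workers use the same function, with $P_tA_iv_t$ replaced by
\begin{equation}\label{eq:ans}
P_t\big(W_iv_t+\mu_tu/\sqrt d\big)
\end{equation}
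for a scalar $\mu_t$ chosen in Step 2. For an honest worker, \eqref{eq:ans} is correct with $\mu_t=-\theta\sqrt d\ip u{v_t}$.

Given $u$, $b$ and the past, the unexplored block $P_tW_iP_t$ has its original Gaussian law. This follows by induction from rotational invariance and independence of the entries, as in~\cite{SER}. Thus $P_tW_iv_t\sim\mathcal N(0,(P_t+v_tv_t^\top)/d)$. This is also the law of $P_t\gamma_t+\zeta_tv_t$, for independent $\gamma_t\sim\mathcal N(0,I/d)$ and $\zeta_t\sim\mathcal N(0,1/d)$.

At every request, the adversary samples $(\gamma_t,\zeta_t)$ from their conditional law given $P_t\gamma_t+\zeta_tv_t=P_tW_iv_t$. These pairs are then i.i.d.\ and independent of $(u,b)$. Set
\[
y_t=\gamma_t+\mu_tu/\sqrt d,\qquad \cT=(y_t,\zeta_t)_{t\le N}.
\]
The vector~\eqref{eq:ans} equals $P_ty_t+\zeta_tv_t$. So the algorithm's view is a function of $\cT$, and $(i_t,v_t)$ is a function of $\cT_{<t}$.

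\emph{Step 2: the adversary.} Let $e_1,\ldots,e_n$ be the orthonormalization of $v_1,y_1,\ldots,v_N,y_N$, and put $z_j=\sqrt d\ip u{e_j}$. Let $\mathbf c_t$ be the coordinate vector of $v_t$ in this basis. Then $(i_t,\mathbf c_t)$ is a design, and Lemma~\ref{lem:on} supplies $k_t$ as a function of $\cT_{<t}$. Define recursively
\begin{equation}\label{eq:rec}
w_{2t-1}=z_{2t-1},\qquad
\mu_t=\begin{cases}-\theta\ip{\mathbf c_t}z,&b_{i_t}=0,\\ \ip{k_t(b)}w,&b_{i_t}=1,\end{cases}\qquad
w_{2t}=z_{2t}-\mu_t .
\end{equation}
The first case is the honest value and the second is the lie. By the support conditions, $\mu_t$ depends only on $b$, $\cT_{<t}$ and $z_{<2t}$. So the adversary can compute it in time.

\emph{Step 3: an ideal law.} Let $\mathbb P$ be the true law of $(b,\cT,z)$. Define a second law $\mathbb I$ as follows. Draw $b$, all $y_t\sim\mathcal N(0,I/d)$, all $\zeta_t\sim\mathcal N(0,1/d)$ and $w\sim\mathcal N(0,I_n)$ independently. Then solve~\eqref{eq:rec} for $z$.

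Under $\mathbb I$, the design is independent of $(b,w)$. By~\eqref{eq:feas}, with probability at least $0.99$ we have $k_t(b)=-\theta a_t(b)$ at every honest request. On this event,
\[
\mu_t=\ip{k_t(b)}w\quad\text{for all }t.
\]
Indeed, if this holds before time $t$, then $\ip{\mathbf c_t}z=\ip{a_t(b)}w$, so it holds at time $t$ in both cases of~\eqref{eq:rec}.

We have $\E\sum_t\ip{k_t(b)}w^2=\E\sum_t\|k_t\|^2\le N$ and $\E\|w\|^2=2N$. Also $\|z\|^2\le2\|w\|^2+2\sum_t\mu_t^2$. With $K=600N$, Markov's inequality gives
\[
\mathbb I(\mathcal S)\ge0.97,\qquad \mathcal S=\Big\{\|z\|^2\le K,\ \sum_t\mu_t^2\le K\Big\}.
\]

\emph{Step 4: comparing the laws.} Consider the reference law under which $u$, $b$ and $\cT$ are independent, with $\cT$ distributed as under $\mathbb I$. The true density relative to it is
\[
\exp\sum_t\Big(\mu_t\sqrt d\ip u{y_t}-\frac{\mu_t^2}2\Big),\qquad\text{where}\quad \sqrt d\ip u{y_t}=\sum_{j\le2t}\ip{y_t}{e_j}z_j .
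\]
This depends only on $(b,\cT,z)$. Under the reference law, $z$ is independent of $(b,\cT)$. Its density $\sigma$ is that of $n$ coordinates of a uniform point on the sphere of radius $\sqrt d$. Under $\mathbb I$, the conditional density of $z$ is $\varphi(z)\exp\sum_t(\mu_tz_{2t}-\mu_t^2/2)$, where $\varphi$ is the standard Gaussian density. Therefore
\[
\frac{d\mathbb P}{d\mathbb I}=\frac{\sigma(z)}{\varphi(z)}\,e^{Y_1+Y_2},
\]
where
\[
Y_1=\sum_t\mu_t\sum_{j<2t}\ip{y_t}{e_j}z_j,\qquad Y_2=\sum_t\mu_tz_{2t}\big(\ip{y_t}{e_{2t}}-1\big).
\]

For small $c_1$ we have $K\le d/100$ and $n^2\le d$. On $\mathcal S$, the formula for $\sigma$ and the bound $\log(1-s)\ge-s-s^2$, valid for $0\le s\le1/2$, give
\[
\frac{\sigma(z)}{\varphi(z)}=\prod_{j=1}^N\Big(1-\frac{2j}d\Big)\cdot\Big(1-\frac{\|z\|^2}d\Big)^{(d-n-2)/2}e^{\|z\|^2/2}\ \ge\ 1-\frac{K^2}d .
\]

To bound $Y_1$ and $Y_2$, work under $\mathbb I$ and condition on $(b,w,\cT_{<t})$. This fixes $\mu_t$, $z_{\le2t}$ and $e_{<2t}$. The variables $\ip{y_t}{e_j}$, $j<2t$, are then independent $\mathcal N(0,1/d)$. Moreover, $\ip{y_t}{e_{2t}}$ is distributed as $(\chi^2_{d-2t+1}/d)^{1/2}$. Since $|\sqrt s-1|\le|s-1|$, its mean squared distance from $1$ is at most $2/d+n^2/d^2\le3/d$.

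Multiply the $t$-th terms of $Y_1$ and $Y_2$ by the predictable indicator of
\[
\Big\{\|z_{\le2t}\|^2\le K,\ \sum_{s\le t}\mu_s^2\le K\Big\}.
\]
This changes nothing on $\mathcal S$. The first sum becomes a martingale with second moment at most $K^2/d$. By Cauchy--Schwarz, the second has expected absolute value at most $K\sqrt{3/d}$. Hence
\[
\E_{\mathbb I}\Big[1_{\mathcal S}\min\Big\{1,\frac{d\mathbb P}{d\mathbb I}\Big\}\Big]\ge0.97-\frac{K^2}d-\frac{3K}{\sqrt d}\ge0.95
\]
for small $c_1$. It follows that $\mathbb P(\mathcal S)\ge0.95$, and that $\mathbb P$ and $\mathbb I$ are within total variation distance $0.05$.

Every requested $x$ lies in the span of the $e_j$. On $\mathcal S$ we thus have $|\ip ux|\le\sqrt{K/d}\,\|x\|\le\|x\|/10$, which proves (a). Under $\mathbb I$, the transcript has the law obtained when $\theta=0$ and nobody lies, which proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}
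\begin{proof}[Proof of (a)]
\emph{The functions.} For symmetric $A$, define
\[
q_A(y)=\frac{y^\top Ay}{2(1+\|y\|^2)},\qquad h_A(y)=q_A(y)+\frac\theta8\|y\|^2 .
\]
Then $q_A=\frac12\pi^\top A\pi$ for the soft projection $\pi(y)=y/\sqrt{1+\|y\|^2}$ used in~\cite{CDHS}. Along any line, $\pi$ stays in a plane, and its deriv's there are those of the same map on $\R^2$, which are bounded. So there is a universal $C_0\ge1$ with $\|\nabla^jq_A\|\le C_0\|A\|$ for $j=1,2,3$.

Set $x_0=0$ and
\[
\kappa=\frac{L_1}{5C_0},\qquad \theta=\frac{2\epsilon_2}\kappa,\qquad R=\max\Big\{\frac{64C_0\epsilon_1}{\epsilon_2},\frac{4C_0\epsilon_2}{L_2}\Big\},\qquad p=\frac\eta2,\qquad M=\Big\lceil\frac{1800}{\theta^2}\Big\rceil .
\]
For small $c$ we have $\theta\le1$, $L_1R\le G$ and $2\epsilon_2R^2\le\Delta$. Worker $i$ holds the function $\kappa R^2h_{A_i}(x/R)$, with $A_i$ as in~\eqref{eq:spike}. Thus $f(x)=\kappa R^2h_{\bar A}(x/R)$, where $\bar A$ is the average of the honest $A_i$.

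\emph{Validity.} A GOE matrix has norm above $3$ with probability at most $2e^{-d/4}$~\cite{DS}. An average of $M'$ independent GOE matrices is a GOE matrix divided by $\sqrt{M'}$. Also $M=O(d^2)$, and $pM$ is large when $c$ is small. By a union bound and Chernoff's bound, with probability at least $0.95$,
\begin{equation}\label{eq:valid}
\sum_ib_i\le\eta M,\qquad \max_i\|W_i\|\le3,\qquad \|\bar A+\theta uu^\top\|\le\theta/10 .
\end{equation}
On this event the four parts of Assumption~\ref{ass} hold:
\begin{itemize}
\item each worker's Hessian has norm at most $\kappa(4C_0+\theta/4)\le L_1$;
\item $\nabla^2f$ has Lipschitz constant at most $2\kappa\theta C_0/R\le L_2$;
\item the initial gap is at most $\kappa R^2\|\bar A\|/2\le2\epsilon_2R^2\le\Delta$;
\item the gradient noise is at most $4\kappa RC_0\le G$.
\end{itemize}

\emph{Every SOSP is correlated with $u$.} Assume~\eqref{eq:valid}, and let $y=x/R$ satisfy $|\ip uy|\le\|y\|/10$. If $\|y\|\le1/(16C_0)$, then comparison with the Hessian at $0$ gives
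\[
u^\top\nabla^2h_{\bar A}(y)u\le-\theta+\frac\theta{10}+\frac\theta4+\frac\theta8<-\frac\theta2 .
\]
In this case $\lambda_{\min}(\nabla^2f(x))<-\epsilon_2$. If $\|y\|>1/(16C_0)$, then
\[
\ip y{\nabla h_{\bar A}(y)}=\frac{y^\top\bar Ay}{(1+\|y\|^2)^2}+\frac\theta4\|y\|^2\ge\Big(\frac14-\frac1{10}-\frac1{100}\Big)\theta\|y\|^2>\frac\theta8\|y\|^2 .
\]
In this case $\|\nabla f(x)\|>\kappa R\theta/(128C_0)\ge\epsilon_1$. Either way, $x$ is not an $(\epsilon_1,\epsilon_2)$-SOSP.

\emph{Reduction.} An IFO call at $x$ can be computed from $A_ix$, and an ISO call at $(x,v)$ from $A_ix$ and $A_iv$. Corrupted workers use the same formulas with the products supplied by Proposition~\ref{prop}. Append the algorithm's output as a final request, so that $N=2\lfloor c\sqrt d\rfloor+1$ requests suffice. For small $c$ and large $d_0$, we have $N\le c_1\sqrt d$ and $\log(4N)\le\log d$, and the hypotheses of the proposition hold.

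With probability at least $0.9$, both~\eqref{eq:valid} and conclusion (a) of the proposition hold, and the algorithm fails. By averaging, some fixed $(u,W_1,\ldots,W_M,b)$ satisfying~\eqref{eq:valid} makes it fail with probability at least $0.9$. An algorithm that addresses workers by name can simulate uniform draws, so the bound also applies to the corrupted oracle of Section~2.
\end{proof}

\begin{proof}[Proof of (b)]
Let $x_0=0$, $R=3\epsilon_2/L_2$ and $p=3\epsilon_2/L_1\le\eta/2$. For $j=0,1,2$, define
\[
\psi_j(x)=L_1R^2\cos\big(x^{(1)}/R+2\pi j/3\big),
\]
where $x^{(1)}$ is the first coordinate. In instance $j$, the random function is $\psi_j$ with probability $p$ and zero otherwise. Each sample has $L_1$-Lipschitz gradient. The population Hessian has Lipschitz constant $pL_1/R=L_2$. For small $c$, the initial gap is at most $6\epsilon_2R^2\le\Delta$ and the gradient noise is at most $L_1R\le G$.

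A flagged sample becomes each of the other two $\psi_{j'}$ with probability $(1-\eta)p/\eta\le1/2$, and becomes zero otherwise. The observed functions then have the same law in all three instances, and so does the output.

At any point, one of the three cosines is at least $1/2$. The corresponding objective has curvature at most $-3\epsilon_2/2$ there. The three success probabilities therefore sum to at most $2$.
\end{proof}
\end{document}
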